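# Fundamental Limits of Blind Subspace Learning from Binary Streams with Misses

Claude

*Autonomous unpublished manuscript*

**Abstract**—Binary data streams are often modeled as the signs of vectors lying in an unknown low-dimensional subspace. This paper determines how accurately such a stream identifies the subspace. The setting is the noise-free blind Probit model, with a random subspace of fixed dimension $d\ge3$ in $\mathbb R^D$, a stream of $T$ data whose entries are observed with probability $p$, and sketches of unknown distribution. Up to logarithmic factors, the minimax error is
$$\frac1{pT}+\frac1{pD}\Big(\frac DT\Big)^{1/d}+\frac1{D^{d-1}},$$
and *every* subspace that reproduces the observed signs attains it. A constant number of entries per datum therefore yields, in a long enough stream, the same accuracy as complete data. For fixed $p$, a polynomial-time algorithm attains the rate within a factor $D^\varepsilon$. As a consequence, the order type of $D$ random points in projective $k$-space determines them to precision $D^{-k+o(1)}$, up to a projective map, and this exponent is sharp.

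**Index Terms**—Categorical data, subspace learning, one-bit quantization, minimax rates, order types.

## I. Introduction

Categorical principal component analysis represents high-dimensional discrete data by a latent subspace and one low-dimensional sketch per datum. Shen, Mardani and Giannakis [1] formulated this task for incomplete streams through the blind Probit model, and developed online iterations aimed at stationary points of a regularized likelihood. Stationarity leaves three questions open: (q1) is a subspace that explains the data close to the true one; (q2) how do stream length and misses trade off; and (q3) what accuracy does quantization allow when the stream never ends?

Past analyses of quantized low-rank models rely mostly on noise of known distribution [2]–[4]. Their row errors are of order $(pT)^{-1/2}$ at best, with constants that deteriorate as the noise vanishes. Without noise, the count of sign patterns in [5] bounds the fraction of mispredicted entries by about $1/(pT)+1/(pD)$, which stops improving at $T\approx D$. When one factor is known, consistent reconstruction has error roughly inverse in the number of measurements [6], [7]. Learning a signal set through known one-bit sensors is studied in [8]. Question (q3) also belongs to discrete geometry, since an infinite stream reveals the *order type* of the rows of a basis. Order types can have arbitrarily complicated realization spaces [9]. A qualitative rigidity theorem for their limits appears in [10], and related rates for ordinal embedding in [11]. For $D$ random planar points, coordinates of average precision about $D^{-2}$ determine the order type [12]. To my knowledge, the converse, that the order type determines the coordinates to this precision, was not known.

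The present paper answers (q1)–(q3) for the noise-free binary model. Each datum locates its own sketch only to about $1/(pD)$, yet a long stream determines the subspace far more accurately. The information comes from rare data whose sketches fall inside a tiny simplex bounded by $d$ observed hyperplanes. The resulting one-sided constraints form a sparse random hypergraph, which is shown to be rigid at every scale down to the stated rate. The proof borrows three general ideas: improvement from scale to scale by compactness [13], self-correction of approximately linear maps [14], and error reduction through expansion [15].

Section II states the model, Section III the limits, and Section IV the algorithm. Section V contains the analysis, with three lemmas proved in the Appendix, and Section VI concludes.

*Notation.* $\mathbb S$ is the unit sphere of $\mathbb R^d$, $\mu$ its uniform probability measure, $[x]:=x/\|x\|$, and $L:=\log D$. The indicator of an event is $\mathcal I(\cdot)$. For $f\in\mathbb R^D$, the norms $\|f\|_q:=(\operatorname{avg}_i|f_i|^q)^{1/q}$ are normalized. A *dyadic* number is an integer power of two. Constants $c,C>0$ depend only on $d$ and on the constant $a$ below, and may change between occurrences. The symbol $o(1)$ refers to $D\to\infty$, uniformly in $T$ and $p$.

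## II. Preliminaries and Problem Statement

### A. Noise-free blind Probit model

Fix $d\ge3$. Let $U$ have rows $u_1^\top,\dots,u_D^\top$, and let $\psi_1,\dots,\psi_T$ be the sketches. The available data are
$$y_{i,t}=\operatorname{sign}(u_i^\top\psi_t),\qquad i\in\Omega_t,\quad t=1,\dots,T.\tag{1}$$
Lengths do not affect (1), so all vectors are taken in $\mathbb S$. Two assumptions are made.

*(as1) The $u_i$ are independent with law $\mu$. Independently of them and of each other, entries are observed with probability $p\in[1/D,1]$.*

*(as2) For a constant $a>0$, the law of $\psi_t$ given $U$, all the sets $\Omega_\tau$, and the earlier sketches dominates $a\mu$.*

Assumption (as1) covers the Gaussian bases used in the synthetic tests of [1]. Assumption (as2) asks only that the stream explore every direction. The sketch distribution is unknown, may drift, and may depend on the misses.

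### B. Fits and their accuracy

A matrix $U'$ with nonzero rows is a *fit* if for each $t$ there is a $\psi'_t$ with $y_{i,t}u_i'^\top\psi'_t>0$ for all $i\in\Omega_t$. Fits are the joint maximum-likelihood estimates of the noise-free model.

A change of basis and a positive rescaling of rows map fits to fits. Accuracy is therefore measured by
$$e_i(A):=\big\|[Au_i']-u_i\big\|,\qquad \operatorname{dist}(U',U):=\inf_{A\text{ invertible}}\|e(A)\|_2.\tag{2}$$
The singular values of $U$ are of order $\sqrt D$ with high probability. Thus (2) bounds, up to a constant, the principal angles between the two subspaces once the unidentifiable row gains are adjusted.

## III. Minimax Accuracy of Blind Probit Learning

Define
$$\delta:=\frac1{pT}+\frac1{pD}\Big(\frac DT\Big)^{1/d}+\frac1{D^{d-1}}.\tag{3}$$

**Proposition 1 (Achievability).** *Under (as1)–(as2), with probability $1-o(1)$, every fit admits an invertible $A$ such that*
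$$\|e(A)\|_2\le\delta L^C,\qquad \max_i e_i(A)\le\delta\exp(C\sqrt L).\tag{4}$$

**Proposition 2 (Converse).** *Let $a\le1/3$. For all large $D$, all $T$, and all $p\in[1/D,1]$, there is a stream obeying (as1)–(as2), with the pairs $(\Omega_t,\psi_t)$ i.i.d. given $U$, for which every estimator $\hat U$ satisfies*
$$\Pr\big\{\operatorname{dist}(\hat U,U)\ge c\min(\delta,1)/L\big\}\ge4/5.$$
*The factor $1/L$ is needed only when the middle term of (3) is the largest.*

The first term of (3) dominates for $T\le D$, and is the error one would have with known sketches. The second dominates until $T\approx p^{-d}D^{(d-1)^2}$. Beyond that point the error stays at a floor that does not depend on $p$.

The *order type* of $U$ is the list of signs of its $d\times d$ minors. It determines which sign patterns of $U\psi$ can occur [16].

**Corollary 1.** *Let $u_1,\dots,u_D$ be independent and uniform on $\mathbb S$. With probability $1-o(1)$, every $U'$ with the order type of $U$ satisfies (4) with $\delta=D^{1-d}$. With probability at least $4/5$, some such $U'$ has $\operatorname{dist}(U',U)\ge cD^{1-d}$.*

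**Remark 1 (Learning the quantizer).** Unknown row thresholds $\eta_i$ give model (1) in dimension $d+1$, with vectors $(u_i,-\eta_i)$ and $(\psi_t,1)$. Negating a whole datum does not change the fits, so Proposition 1 needs (as2) only up to sign. It therefore applies when $(u_i,\eta_i)$ is standard Gaussian and the sketch law dominates a multiple of the multivariate Cauchy law.

**Remark 2 (Unknown sketch law).** The converse uses the freedom in (as2). If the sketches were known to be uniform, pairwise correlations would identify $U$ up to rotation as $T\to\infty$.

## IV. Polynomial-Time Subspace Refinement

Finding a fit is a nonconvex problem. For fixed $p$, nearly the same accuracy can be reached by convex programs. Fix $\varepsilon\in(0,1)$, a small constant $\varrho$ depending on $\varepsilon$, and $s:=C\varrho$. Only the first $\min(T,D^{d^2})$ data are used.

The algorithm calls the following *rounding rule* with radius $r$. Given estimates $\hat x_j$ of unit vectors $x_j$, and labels $y_j=\operatorname{sign}(x_j^\top z)$ of an unknown $z\in\mathbb S$, return any point $\hat z$ of a fixed $r$-net of $\mathbb S$ such that $y_j\hat x_j^\top\hat z\ge-2r$ for all $j$.

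**Algorithm 1.**

**(S1) Coarse subspace and sketches.** Find a fit for the first $k$ rows whose directions have empirical distribution within Wasserstein distance $\gamma$ of $\mu$. Here $k$ and $\gamma$ are constants. There are at most $3^k$ distinct partial patterns, so a table lookup suffices. Then apply the rounding rule with radii $\varrho/512$, $\varrho/64$ and $\varrho/8$ to estimate, in turn, the sketches of the data that observe all $k$ rows, every row $\hat u_i$, and every sketch $\hat\psi_t$.

**(S2) Subspace refinement.** For $r=\varrho,\varrho/2,\dots$, while $r\ge4C_\varepsilon\delta D^\varepsilon$, find $x_i,z_t$ with $\|x_i-\hat u_i\|\le3r$, $\|z_t-\hat\psi_t\|\le2s$, and
$$y_{i,t}\big(x_i^\top\hat\psi_t+\hat u_i^\top z_t-\hat u_i^\top\hat\psi_t\big)\ge-4rs,\qquad i\in\Omega_t.\tag{5}$$
Then set $\hat u_i\leftarrow[x_i]$. The constant $C_\varepsilon$ is that of Lemma 8.

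**Proposition 3.** *Fix $p$ and $\varepsilon$. Under (as1)–(as2), Algorithm 1 runs in time polynomial in $D$ and $T$. With probability at least $0.99-o(1)$, its output satisfies $\max_ie_i(A)=O(\delta D^\varepsilon)$ for some invertible $A$.*

## V. Performance Analysis

Discarding data only enlarges the set of fits. By (as2), each sketch can be generated by tossing an independent coin that, with probability $a$, makes it an independent draw from $\mu$. Keep only these data, and only among the first $D^{d^2}$.

Proposition 1 is trivial unless $\delta\le1/L$, and in that case the reduction changes $\delta$ by at most a constant factor with probability $1-o(1)$. In Subsections A and B, the sketches are thus i.i.d. uniform, $T\le D^{d^2}$, and $pT\to\infty$.

### A. Informative tuples

A *tuple* of datum $t$ is a sequence $\mathbf i=(i_0,\dots,i_d)$ of distinct indices in $\Omega_t$. The index $i_j$ is said to play *role* $j$. For a function $w(x_0,\dots,x_d,\psi)$ on $\mathbb S^{d+2}$, put
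$$\langle F\rangle_w:=\frac{\sum_t\sum_{\mathbf i}w(u_{i_0},\dots,u_{i_d},\psi_t)\,F(\mathbf i,t)}{Tp^{d+1}D(D-1)\cdots(D-d)}.$$
Let $\kappa:=\int|w|\,d\mu(\psi)$. Call $w$ an *$h$-test* if
$$|w|\le Ch^{-d}\prod_{j=1}^d\mathcal I(|x_j^\top\psi|\le h),\qquad\kappa\le\frac Ch,\qquad\int\kappa\,d\mu(x_j)\le C\quad(1\le j\le d).\tag{6}$$
Every bounded function is a $1$-test.

Let $w_j(x_j)$ and $w_{jl}(x_j,x_l)$ be the integrals of $w$ over all other variables. Since $d\ge3$, some role in $\{1,\dots,d\}$ is integrated out, so both are bounded by $C$.

**Lemma 1.** *There is a constant $C_0$ with the following property. Let $\delta\le h\le1$, let $w$ be an $h$-test, and set $\lambda(h):=L^{C_0}(\delta/h+1/D)^{1/2}$. With probability $1-O(L^{-2})$, for all roles $j\ne l$ and all $f,g\in\mathbb R^D$,*
$$\big|\langle f_{i_j}\rangle_w-\operatorname{avg}_i w_j(u_i)f_i\big|\le\lambda(h)\|f\|_1,\tag{7}$$
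$$\big|\langle f_{i_j}g_{i_l}\rangle_w-\operatorname{avg}_{i,i'}w_{jl}(u_i,u_{i'})f_ig_{i'}\big|\le\lambda(h)\|f\|_2\|g\|_2.\tag{8}$$

*Proof:* See the Appendix.

The main test selects tiny simplices of nearly regular shape. Let $G_0$ be the $d\times d$ matrix with unit diagonal and off-diagonal entries $-1/(d-1)$. For a small constant $\rho$, put
$$\varphi(x_1,\dots,x_d):=\big(\rho-\|\operatorname{Gram}(x_1,\dots,x_d)-G_0\|\big)_+.$$
On the support of $\varphi$, any $d-1$ of the $x_j$ are uniformly linearly independent. Moreover, the least eigenvalue of the Gram matrix is simple, and has a unit eigenvector $\alpha$ that is continuous in $x$ and satisfies $\alpha_j\ge c$. Define
$$w^h:=h^{-d}\varphi(x_1,\dots,x_d)\,\mathcal I(x_0^\top\psi\ge\tfrac12)\prod_{j=1}^d\mathcal I(0<x_j^\top\psi\le h).$$
Any $d-1$ of the slabs confine $\psi$ to a set of measure $O(h^{d-1})$, and the last confines its own $x_j$ to measure $O(h)$. Hence $w^h$ is an $h$-test, as is its product with any bounded function.

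A matrix $U'$ with unit rows is a *$\tau$-fit* if there are unit vectors $\psi_t'$ with $y_{i,t}u_i'^\top\psi'_t\ge-\tau$ for all $i\in\Omega_t$. A fit with normalized rows is a $0$-fit.

**Lemma 2.** *Let $U'$ be a $\tau$-fit with $\tau\le h\le c$. Consider a tuple of datum $t$ with $w^h>0$, all of whose rows satisfy $\|u_i'-u_i\|\le r\le c$. Then*
$$\sum_{j=1}^d\alpha_j(u'_{i_j}-u_{i_j})^\top\psi_t\ge-C(h+r^2).\tag{9}$$

*Proof:* Write $x_j=u_{i_j}$, and let $X$ have rows $x_1^\top,\dots,x_d^\top$. Then $\|\sum_j\alpha_jx_j\|=\sigma_{\min}(X)\le\|X\psi_t\|\le\sqrt d\,h$. All labels of the tuple are $+1$, so $x_j^\top\psi_t'\ge-h-r$. Since $\alpha_j\ge c$, these two facts give $\|X\psi_t'\|\le C(h+r)$.

The other singular values of $X$ are at least $c$, so $\psi'_t$ is within $C(h+r)$ of $\pm\psi_t$. Role $0$ excludes the minus sign. Consequently,
$$-\sqrt d\,h\le\sum_j\alpha_ju_{i_j}'^\top\psi'_t\le\sqrt d\,h+\sum_j\alpha_j(u'_{i_j}-x_j)^\top\psi_t+Cr(h+r).\qquad\blacksquare$$

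As $h\to0$, the measure $w^h\,d\mu^{\otimes(d+2)}$, with $x_0$ integrated out, converges weakly to a measure $\nu$. Up to a positive constant, $\nu$ draws $\psi$ from $\mu$, draws $x_1,\dots,x_d$ independently and uniformly from $\mathbb S\cap\psi^\perp$, and applies the weight $\varphi$. It is invariant under orthogonal maps and under $\psi\mapsto-\psi$.

For continuous $g(x_1,\dots,x_d,\psi)$ and $j,l\ge1$, the marginals $(gw^h)_j$ and $(gw^h)_{jl}$ converge *uniformly* to continuous densities of the corresponding marginals of $g\nu$. Indeed, each normalized slab integral converges uniformly to an integral over an equator. The two slabs in $\psi$ determined by $x_j$ and $x_l$ are uniformly transversal, because $|x_j^\top x_l|\le3/4$ on the support of $\varphi$.

For a square-integrable tangent vector field $V$ on $\mathbb S$, it follows that
$$Q(V):=\int\Big(\sum_j\alpha_jV(x_j)^\top\psi\Big)^2d\nu=\gamma_0\int\|V\|^2d\mu+\iint V(x)^\top H(x,x')V(x')\,d\mu\,d\mu.\tag{10}$$
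The cross terms define the continuous matrix kernel $H$. By orthogonal invariance, the diagonal terms have density $\gamma_0(I-xx^\top)$ with $\gamma_0>0$.

Infinitesimal changes of basis correspond to the fields $V_A(x):=(I-xx^\top)Ax$. The next lemma shows that the informative tuples detect every other perturbation.

**Lemma 3.** *With probability $1-o(1)$, for all vectors $\xi_i\perp u_i$ with $\|\xi_i\|\le1$, there is an $A$ with $\|A\|\le C$ such that*
$$c\operatorname{avg}_i\|\xi_i-V_A(u_i)\|^2\le\gamma_0\operatorname{avg}_i\|\xi_i\|^2+\operatorname{avg}_{i,i'}\xi_i^\top H(u_i,u_{i'})\xi_{i'}+o(1).\tag{11}$$

*Proof:* See the Appendix.

### B. Achievability analysis

For $U'$ with unit rows, let $\Phi(r)$ be the fraction of rows with $\|u'_i-u_i\|>r$. The descent through the scales starts from the following coarse estimate.

**Lemma 4.** *Fix $\beta,r_0>0$. With probability $1-o(1)$, every fit satisfies $\Phi(r_0)\le\beta$ after a change of basis and normalization of its rows.*

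*Proof:* See the Appendix.

The next two proofs use $O(1)$ fixed tests at each of $O(L)$ dyadic scales. Let $\mathcal E$ be the event that (7)–(8) hold for all of them and that the conclusion of Lemma 3 holds. Then $\Pr(\mathcal E)=1-o(1)$. Let $r_*$ be the least dyadic number that is at least $\delta L^{2C_0+1}$.

The first lemma improves the accuracy of most rows, at the price of more exceptional rows.

**Lemma 5.** *Given $\theta,\beta_1>0$, there are $\beta,r_0>0$ and a dyadic $\eta\le1$ such that the following holds on $\mathcal E$ for large $D$. If $r\in[r_*,r_0]$ is dyadic, $\tau\le\eta r$, and a $\tau$-fit has $\Phi(r)\le\beta$, then for some $\|A\|\le C$ the rows $[(I-rA)u_i']$ have $\Phi(\theta r)\le\beta_1$.*

*Proof:* Call row $i$ good if $\|u_i'-u_i\|\le r$. Put $\xi_i:=(I-u_iu_i^\top)(u_i'-u_i)/r$ for good rows, and $\xi_i:=0$ otherwise. Use the test $w^h$ with $h=\eta r$, for which $\lambda(h)=o(1)$. Let
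$$S:=\sum_{j=1}^d\alpha_j\xi_{i_j}^\top\psi_t,\qquad|S|\le\sqrt d.$$
Below, $\omega$ denotes quantities that tend to zero as $r_0\to0$ and $D\to\infty$.

By (9), $S\ge-C(\eta+r)$ on tuples of good rows. By (7), the other tuples have total weight at most $C\beta$. Thus $\langle\max(-S,0)\rangle\le C(\eta+\beta)+\omega$.

Next apply (7) to the coordinates of $\alpha_j\psi\,w^h$. Their limiting marginals vanish by the symmetry $\psi\mapsto-\psi$, so $|\langle S\rangle|\le\omega$. Combining the two bounds gives
$$\langle S^2\rangle\le\sqrt d\,\langle|S|\rangle\le C(\eta+\beta)+\omega.$$

Now expand $S^2$, and apply (7)–(8) to the entries of $\alpha_j\alpha_l\psi\psi^\top w^h$. This shows that $\langle S^2\rangle$ is within $\omega$ of the right side of (11). Hence $\operatorname{avg}_i\|\xi_i-V_A(u_i)\|^2\le C(\eta+\beta)+\omega$ for some $\|A\|\le C$. For good rows,
$$[(I-rA)u_i']=u_i+r\big(\xi_i-V_A(u_i)\big)+O(r^2).$$
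By Markov's inequality, the new value of $\Phi(\theta r)$ is at most $\beta+4\theta^{-2}\{C(\eta+\beta)+\omega\}$. This is at most $\beta_1$ when $\beta,\eta,r_0$ are small. ∎

The second lemma reduces the number of exceptional rows, at the price of a constant factor in accuracy.

**Lemma 6.** *There are constants $\beta_1,r_1>0$ and a dyadic $C_1\ge2$ such that the following holds on $\mathcal E$. If $r\in[\delta,r_1]$ is dyadic, $\lambda(r)\le c$, $\tau\le r$, and a $\tau$-fit has $\Phi(r)\le\beta_1$, then*
$$\Phi(C_1r)\le C\lambda(r)^2\,\Phi(r).$$

*Proof:* Let $B$ be the set of rows with error above $r$. Each row $i$ with error $\Delta:=\|u_i'-u_i\|>C_1r$ will be assigned a nonnegative test $w$, from a list of constant length, with two properties:

- $w_1(u_i)\ge c$;
- every tuple with $i_1=i$ and $w>0$ contains a row of $B$ in another role.

Let $c_1$ be a small constant.

*Case $\Delta\le c_1$.* Let $v$ be the unit vector opposite to the tangential part of $u_i'-u_i$. Take $z$ in a fixed $\frac18$-net of $\mathbb S$ with $\|z-v\|\le\frac18$, and assign the $r$-test $(\frac14-\|\psi-z\|)_+w^r$. Under $\nu$, given $x_1$, the vector $\psi$ is uniform on $\mathbb S\cap x_1^\perp$. Hence $w_1(u_i)\ge c$ for small $r$.

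On the support of this test, $(u_i'-u_i)^\top\psi\le-\Delta/2$. If no other row of the tuple were in $B$, then (9) would give $c\Delta\le C(r+\Delta^2)$. This is impossible for small $c_1$ and large $C_1$.

*Case $\Delta>c_1$.* Put $b:=c_1/4$, and take $z$ in a fixed $b$-net within $b$ of $[u_i-u_i']$. Then $u_i^\top z\ge b$ and $u_i'^\top z\le-b$.

For each net point $z$, fix the inward unit normals $v_0,v_2,\dots,v_d$ of a narrow simplicial cone around $z$. Choose them, and a constant $\rho'<b/2$, so that $v_j^\top z>2\rho'$ and so that every unit $\psi'$ with all $v_j^\top\psi'\ge-3\rho'$ lies within $b/2$ of $z$. Assign the $1$-test
$$\mathcal I(\|\psi-z\|\le\rho')\prod_{j\ne1}\mathcal I(\|x_j-v_j\|\le\rho'),$$
whose marginal $w_1$ is a positive constant.

A tuple with $i_1=i$ in its support has all labels $+1$. Suppose no other row of the tuple is in $B$, and take $r_1\le\rho'$. Then $\|\psi_t'-z\|\le b/2$, so $u_i'^\top\psi'_t\le-b/2<-\tau$, a contradiction.

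*Counting.* Let $m$ be the fraction of rows assigned to one test. Apply (7)–(8) to the indicators of these rows and of $B$. Since $\lambda(1)\le\lambda(r)$,
$$(c-\lambda(r))\,m\le Cm\,\Phi(r)+d\,\lambda(r)\sqrt{m\,\Phi(r)}.$$
For small $\beta_1$ this gives $m\le C\lambda(r)^2\Phi(r)$. Sum over the list of tests. ∎

**Proof of Proposition 1.** Take $\beta_1,r_1,C_1$ from Lemma 6. Apply Lemma 5 with $\theta=1/(2C_1)$, decreasing $\beta$ and $r_0$ so that $\beta\le\beta_1$ and $r_0\le r_1$ is dyadic. If $r_*>r_0$, then (4) is trivial. Otherwise, Lemma 4 turns any fit into a $0$-fit with $\Phi(r_0)\le\beta$.

Suppose $\Phi(r)\le\beta$ for a dyadic $r\in[r_*,r_0]$. Lemma 5 gives a change of basis after which $\Phi(\theta r)\le\beta_1$. Lemma 6 then gives
$$\Phi(r/2)\le C\lambda(\theta r)^2=o(1)\le\beta.$$
Repeating this step yields a basis in which $\Phi(r_*)\le\beta$.

Keep this basis, and apply Lemma 6 at the increasing scales $C_1^kr_*$. For $k=O(\sqrt L)$ and large $D$, one has $C\lambda(C_1^kr_*)^2\le C_1^{-k}$. Hence
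$$\Phi(C_1^kr_*)\le C_1^{-k(k-1)/2},\tag{12}$$
up to and including the first $k$ for which $C_1^kr_*>r_1$. At that $k$, all errors are at most $2\le C\cdot C_1^kr_*$ in any case.

The right side of (12) falls below $1/D$ for some $k=O(\sqrt L)$, which bounds the largest error as in (4). Summing (12) against $C_1^{2k}$ gives $\|e(A)\|_2\le Cr_*$. ∎

### C. Converse analysis

For a scale $h$ with $D^{-C}\le h\le c$, partition $\mathbb S$ into the Voronoi cells of a maximal $h/2$-separated set. These *patches* have diameter at most $h$ and measure at least $ch^{d-1}$. Let $\bar u_i$ be the center of the patch containing $u_i$.

The estimator will be given side information that includes all pat, and *reveals* some rows exactly.

**Lemma 7.** *Suppose that, given the side information, $\hat U$ is fixed and at least $D/2$ rows are independent and uniform in their patches. Then $\operatorname{dist}(\hat U,U)\ge ch$ with conditional probability $1-o(1)$.*

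*Proof:* Fix a $c'h$-net of $\mathbb S$ with $D^{O(1)}$ points. The net points nearest to the vectors $[A\hat u_i]$ are determined by the signs of $D^{O(1)}$ linear forms in the $d^2$ entries of $A$. Only $D^{O(1)}$ lists of nearest points therefore occur.

If $\operatorname{dist}(\hat U,U)<c'h/2$, then for one such list at least $D/4$ of the independent rows lie within $2c'h$ of their net points. For small $c'$, each row does so with probability at most $1/8$. Hoeffding's inequality and a union bound finish the proof. ∎

**Proof of Proposition 2.** Consider the largest term of (3). In each case below, the side information determines the data and leaves the unrevealed rows uniform in their patches. It also reveals at most $D/20$ rows on average. Markov's inequality and Lemma 7 then give the claim.

*First term.* Let $h=c\min\{1,1/(pT)\}$ and draw uniform sketches. Provide all $\Omega_t$ and $\psi_t$. Reveal row $i$ if $|\bar u_i^\top\psi_t|\le h$ for some $t$ with $i\in\Omega_t$. The expected fraction of revealed rows is at most $CpTh$.

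*Third term.* Let $h=cD^{1-d}$. Reveal every row belonging to a $d$-subset whose centers have determinant at most $dh$ in absolute value.

The determinant of $d$ uniform vectors is $O(h)$ with probability $O(h)$. To see this, write it as a product of distances to successive spans. The last factor has bounded density near zero, and the others have integrable reciprocals. Thus $O(D^dh)$ rows are revealed on average.

The side information now determines the order type, and hence the set of possible patterns $y\in\{\pm1\}^D$. Give each possible pattern the weight
$$v(y):=\mu\{\psi:\ y_i\bar u_i^\top\psi\ge-h\text{ for all }i\},$$
which is at least the measure of its true region. With $N(\psi):=\#\{i:|\bar u_i^\top\psi|\le h\}$, one has $\sum_yv(y)\le\int2^Nd\mu$. This integral is at least $1$ and has mean at most $(1+Ch)^D=1+o(1)$. It is therefore at most $2$ with probability $1-o(1)$.

On that event, draw each pattern with probability proportional to $v(y)$, and draw the sketch uniformly from its true region. Off that event, use uniform sketches. The sketch density is at least $1/2$. On the event, the law of the patterns depends only on the side information, so they and the $\Omega_t$ may be added to it.

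*Second term.* Here $T\ge D$. Let $h=c(pDL)^{-1}(D/T)^{1/d}$, so that $pDh\le1$. Given the patches and a set $\Omega$, call $y\in\{\pm1\}^\Omega$ *robust* if some unit $z$ satisfies $y_i\bar u_i^\top z>2dh$ for all $i\in\Omega$.

The true region of a robust pattern is nonempty, and has at most twice the measure of its region for $\bar U$. Indeed, translation by $z/(2d)$ maps the part of the true cone inside the unit ball into the cone for $\bar U$ inside the ball of radius $1+1/(2d)$.

Let $\mathcal F$ be the set of $\psi$ for which some nonrobust $y$ has $y_i\bar u_i^\top\psi\ge-h$ for all $i\in\Omega$. Generate each sketch as follows.

- With probability $\mu(\mathcal F)/3$, draw it uniformly from $\mathcal F$. If there is no robust pattern, then $\mathcal F=\mathbb S$ and this option is always taken.
- Otherwise, choose a robust pattern with probability proportional to the measure of its region for $\bar U$. Draw the sketch uniformly from its true region.

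Outside $\mathcal F$ the true pattern is robust, so the sketch density is at least $1/3$ everywhere.

Provide the sets $\Omega_t$, the chosen patterns, and the sketches drawn under the first option. Their joint law depends on $U$ only through the patches. For each such sketch, reveal the rows $i\in\Omega_t$ with $|\bar u_i^\top\psi_t|\le h$. The expected number of revealed rows is at most
$$T\,\mathbb E\big[\mathcal I(\psi\in\mathcal F)\,\#\{i\in\Omega:|u_i^\top\psi|\le2h\}\big],\tag{13}$$
where $\psi$ is independent and uniform.

Let $\psi\in\mathcal F$, with nonrobust pattern $y$. The convex hull of the $y_i\bar u_i$ is within $2dh$ of the origin. If it contains the origin, the ray in direction $-\psi$ leaves it within distance $h$. In either case it has a boundary point of norm at most $2dh$. By Carathéodory's theorem, some $k\le d$ observed rows and convex weights $b_j$ satisfy
$$\Big\|\sum_{j=1}^kb_jy_ju_j\Big\|\le Ch,\qquad y_ju_j^\top\psi\ge-2h.$$
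These inequalities imply $b_j|u_j^\top\psi|\le Ch$ for each $j$. Number the rows so that $b_1$ is largest. Then $u_1$ is within $Ch$ of the set
$$\Big\{\sum_{j\ge2}t_ju_j:\ |t_j|\le\ell_j\Big\},\qquad\ell_j:=\min\{1,Ch/|u_j^\top\psi|\}.$$

This neighborhood is covered by $C\prod_{j\ge2}(\ell_j/h)$ balls of radius $Ch$. It is convex and contains the origin, so the measure of its intersection with $\mathbb S$ is at most $C$ times its volume. Since $\mathbb E\ell_j\le ChL$, a given set of $k$ rows qualifies with probability at most $Ch^dL^{k-1}$.

Conditionally on those rows, the count in (13) has mean at most $d+CpDh\le C$. Summing over observed sets of rows bounds (13) by $CT(pDh)^dL^{d-1}\le D/20$. ∎

**Proof of Corollary 1.** A matrix with the order type of $U$ is a fit for every stream. Apply Proposition 1 with $p=1$ and $T=D^{d^2}$. For the lower bound, fix one realization of each order type. The side information used for the third term determines this realization, so Lemma 7 applies to it. ∎

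### D. Analysis of Algorithm 1

**Lemma 8.** *For $\varepsilon\in(0,1)$ there are $r_\varepsilon,C_\varepsilon>0$ such that the following holds on $\mathcal E$ for large $D$. Every $\tau$-fit whose row errors are all at most $r\le r_\varepsilon$ admits an $A$ with*
$$\|A-I\|\le Cr,\qquad\max_ie_i(A)\le C_\varepsilon(\tau+\delta D^\varepsilon).$$

*Proof:* Let $r':=C(\tau+\delta D^\varepsilon)$ with $C$ large, and round $r,r'$ up to dyadic numbers. If $r'\ge r$, take $A=I$. Otherwise run the descent in the proof of Proposition 1 from $r$ to $r'$. The changes of basis shrink geometrically, so their product stays within $Cr$ of $I$, and $\tau$ at most doubles.

At scales above $r'$, one has $C\lambda^2\le D^{-\varepsilon/2}$. After $\lceil2/\varepsilon\rceil+1$ applications of Lemma 6, no exceptional row remains. ∎

**Proof of Proposition 3.** Assume $\delta D^\varepsilon\le1$, as otherwise there is nothing to prove. Then $T\ge D^\varepsilon$.

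*The first $k$ rows.* Take $k$ large in terms of $\gamma$ and $p$. With probability at least $0.99$, the true rows are admissible in (S1) and form a $\gamma$-net, and Proposition 1, applied to these $k$ rows, gives an $A$ with all errors at most $\gamma$. The map $x\mapsto[Ax]$ then sends a measure close to $\mu$ to another such measure.

Normalize $\|A\|=1$. Any limit of such matrices as $\gamma\to0$ preserves $\mu$. It is therefore invertible, and the image density $\|A^{-1}x\|^{-d}/|\det A|$ is constant, so it is orthogonal. For small $\gamma$, the $k$ estimates are thus within $\varrho/512$ of the truth after an orthogonal map, which may be taken to be the identity.

*Rounding.* Suppose the $x_j$ form an $r$-net and $\|\hat x_j-x_j\|\le r$. The net point nearest to $z$ is admissible. Testing against an $x_j$ within $r$ of $[z-\hat z]$ shows that any admissible $\hat z$ has $\|\hat z-z\|\le8r$. Since $p$ is fixed and $T\ge D^\varepsilon$, the remaining net conditions in (S1) hold with probability $1-o(1)$. So (S1) estimates every row and sketch within $\varrho$.

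*Refinement.* Suppose that at radius $r$ there is a $B$ with $\|B-I\|\le C\varrho$ and $\|[B\hat u_i]-u_i\|\le r$ for all $i$. The vectors $x_i=[B^{-1}u_i]$ and $z_t=[B^\top\psi_t]$ reproduce the data, and lie within $2r$ of $\hat u_i$ and within $s$ of $\hat\psi_t$.

The expression in parentheses in (5) equals $x_i^\top z_t-(x_i-\hat u_i)^\top(z_t-\hat\psi_t)$. The feasible set thus contains a ball of radius $crs$, and the ellipsoid method finds a feasible point in polynomial time.

Any feasible point has $y_{i,t}x_i^\top z_t\ge-10rs$. So the rows $[Bx_i]$ form a $Crs$-fit with errors at most $Cr$. Lemma 8 replaces $B$ by $AB$, with errors at most $C_\varepsilon(Crs+\delta D^\varepsilon)$. This is at most $r/2$ when $\varrho$ is small. The corrections sum to $O(\varrho)$, which preserves the induction hypothesis through all $O(L)$ rounds. ∎

## VI. Conclusions and Future Directions

The accuracy of noise-free blind Probit learning was determined, up to logarithmic factors, for every stream length and every sampling rate $p\ge1/D$. Every subspace that explains the data is nearly minimax optimal. Misses delay the approach to the quantization floor $D^{1-d}$, but do not raise it.

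The results concern a random subspace of fixed dimension, and their constants are not explicit. The logarithmic gaps remain open, as does a polynomial-time initialization when $p\to0$. Other directions are the dependence on the number of quantization levels, the transition to noisy data, and whether a recursion with memory $O(Dd)$ can attain (3).

## Appendix

**Proof of Lemma 1.** Bounds below hold with failure probability $O(D^{-b})$, where $b$ may be taken arbitrarily large. All quantities involved, and their number, are $D^{O(1)}$. Union bounds are therefore harmless. For the same reason, a summand that violates such a bound may be replaced by zero, with negligible effect on conditional means.

Let the *size* of a matrix be the largest of its spectral norm and the absolute values of its row sums. Write $|X|$ for the entrywise absolute value. The following fact is used twice.

**(B)** *Let $X_s$ be independent $n\times n$ matrices, $n\le D$. Suppose the row and column sums of each $|X_s|$ are at most $R$, and those of $\sum_s\mathbb E|X_s|$ are at most $K$. Then $\sum_s(X_s-\mathbb EX_s)$ has size $O(\sqrt{RKL}+RL)$.*

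Indeed, Schur's test gives $\|X_s\|\le R$, and bounds the norms of $\sum_s\mathbb EX_sX_s^\top$ and $\sum_s\mathbb EX_s^\top X_s$ by $RK$. By the matrix Bernstein inequality [17], the norm of the centered sum exceeds $x$ with probability at most $2n\exp\{-x^2/(2RK+4Rx/3)\}$. The scalar Bernstein inequality handles the row sums.

First restrict the $d+1$ roles to disjoint groups of $n=\lfloor D/(d+1)\rfloor$ rows, and replace $D(D-1)\cdots(D-d)$ by $n^{d+1}$. Write $\langle f_{i_j}g_{i_l}\rangle_w=n^{-1}f^\top Mg$.

*Step 1: averages of $\kappa$.* Average $\kappa$ over the groups of any $s$ roles in $\{1,\dots,d\}$, keeping the other indices fixed. The result is
$$O\big(L^s\{1+1/(hn^s)\}\big).\tag{14}$$
For $s=0$ this is (6). To add a role, condition on all other groups. The new average has $n$ independent nonnegative terms, each of mean at most $C$ by (6) and bounded by (14). Bernstein's inequality completes the induction. Since $hn^{d-1}\ge c$, the bound is $O(L^d)$ for $s\ge d-1$.

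*Step 2: averaging over data.* Write $M=\sum_tX_t$. These terms are independent given the rows. For each datum and group, $O(L+nph)$ observed rows satisfy $|u_i^\top\psi_t|\le h$. In group $0$, the number of observed rows is $O(Lnp)$, since $np\ge c$. By (6), the row and column sums of $|X_t|$ are at most
$$CL^d\Big(\frac1{Tph}+\frac n{T(nph)^d}\Big)\le CL^d\,\frac\delta h.$$
By Step 1, (B) applies with $K=O(L^d)$. It replaces $M$ by the matrix $M'$ whose entries are $n^{-1}$ times the average of $\int w\,d\mu(\psi)$ over the groups other than $j$ and $l$.

*Step 3: averaging over a third role.* Choose $k\in\{1,\dots,d\}\setminus\{j,l\}$, and condition on all groups but the $k$th. Then $M'$ is a sum of $n$ independent matrices, one for each row of that group. By (14) with $s\ge d-2$, their absolute row and column sums are at most
$$CL^dn^{-1}\{1+1/(hn^{d-2})\}\le CL^d(1/D+\delta/h).$$
By (6), (B) applies with $K=C$. It replaces the average over group $k$ by an integral against $\mu$.

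*Step 4: the remaining roles.* The integrand is now bounded. Hoeffding's inequality replaces the remaining averages by integrals, one at a time, changing each entry by $O(n^{-1}\sqrt{L/n})$. Thus $M-(n^{-1}w_{jl}(u_i,u_{i'}))_{i,i'}$ has size at most $L^C(\delta/h+1/D)^{1/2}$. One more use of Hoeffding's inequality compares the row sums with $w_j(u_i)$.

This proves the grouped forms of (7)–(8), and bounds their expected worst-case errors as well. Finally, average over all choices of the groups. This gives the ungrouped expressions, apart from the terms $i=i'$ in (8), which contribute $O(D^{-1})\|f\|_2\|g\|_2$. Convexity and Markov's inequality, with an extra factor $L^2$, finish the proof. ∎

**Proof of Lemma 3.** By (10), $Q$ is the nonnegative form of $\gamma_0I$ plus a compact operator. Its null space is therefore finite-dimensional, and $Q(V)\ge c\|V\|_{L^2}^2$ on the orthogonal complement. The null space is rotation invariant. Averaging over rotations with smooth weights shows that its smooth elements are dense, so all its elements are smooth.

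Let $Q(V)=0$, and extend $V$ by positive homogeneity of degree one. Wherever $\varphi>0$ and all $x_j\perp\psi$,
$$\sum_j\alpha_jx_j=0\qquad\text{and}\qquad\sum_j\alpha_jV(x_j)^\top\psi=0.$$
Fixing $\psi,x_2,\dots,x_d$ and varying $x_1$ shows that $\psi^\top V$ is locally linear on $\psi^\perp\setminus\{0\}$. Hence $\partial_v^2V(x)\in\operatorname{span}(x,v)$ for all $x\ne0$ and all $v$.

In the chart $x=(z,1)$, put $W(z):=V_{1:d-1}(z,1)-zV_d(z,1)$. Then $\partial_v^2W$ is parallel to $v$ for every $v\in\mathbb R^{d-1}$. Since $d-1\ge2$, there are functions $b_k(z)$ with
$$\partial_k\partial_lW_m=b_k\,\mathcal I(l=m)+b_l\,\mathcal I(k=m).$$
For $k\ne m$, symmetry of third derivatives gives
$$\partial_kb_k=\partial_m\partial_k^2W_m=0,\qquad\partial_mb_k=\partial_k\partial_m^2W_m=2\partial_kb_m.$$
Exchanging $k$ and $m$ shows that $b$ is constant. So $W(z)=b_0+Bz+(b^\top z)z$ for some vector $b_0$ and matrix $B$, which is the expression of a field $V_A$ in this chart.

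The same argument applies on every hemisphere, and fields $V_A$ that agree on an open set coincide. Thus $V=V_A$ on all of $\mathbb S$. It follows that, for every tangent field,
$$Q(V)\ge c\min_A\|V-V_A\|_{L^2}^2.\tag{15}$$

With probability $1-o(1)$, the empirical distribution of the rows is within $o(1)$ of $\mu$ in Wasserstein distance. Couple a uniform index $J$ with $x\sim\mu$ so that $\mathbb E\|u_J-x\|=o(1)$. Put $\zeta:=(I-xx^\top)\xi_J$ and $V(x):=\mathbb E[\zeta\mid x]$. By uniform continuity of $H$, the right side of (11) equals
$$\gamma_0\,\mathbb E\|\zeta-V(x)\|^2+Q(V)+o(1).$$
Apply (15). The minimizing field has $L^2$ norm at most one, so its traceless representative $A$ has $\|A\|\le C$. The triangle inequality gives (11). ∎

**Proof of Lemma 4.** The proof uses the following theorem [18]. If a semialgebraic relation of bounded complexity holds for a fixed positive fraction of the transversals of a fixed number of finite point sets, then it holds for all transversals of some subsets of constant relative size.

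*Step 1: a property of the samples.* Fix $\gamma>0$. With probability $1-o(1)$, the following holds:

**(H)** *For every cap of radius $\gamma$, and any at most $d+1$ disjoint sets of at least $\gamma D$ rows each, some datum has its sketch in the cap and observes a row of each set.*

It suffices to consider finitely many smaller caps. With probability $1-o(1)$, each contains at least $c_\gamma T$ sketches. Since $pD\ge1$, a datum misses one of the given sets with probability at most $\exp(-c_\gamma pD)$. A union bound gives failure probability $O((d+2)^D\exp(-c_\gamma^2pDT))=o(1)$.

Suppose now that the lemma fails. Then there is a deterministic sequence of instances, with $D\to\infty$, in which (H) eventually holds for each $\gamma$, the empirical distribution of the rows tends to $\mu$, and a fit $U'$ violates the conclusion in every basis. Subsequences will be taken without further mention. In particular, each sequence of row sets $R$ has a limit measure $\lim D^{-1}\sum_{i\in R}\delta_{u_i}\le\mu$.

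*Step 2: dependencies.* Let $R_1,\dots,R_k$, with $k\le d+1$, be row sets all of whose transversals are linearly dependent in $U'$. Let $x_1,\dots,x_k$ be distinct points in the supports of their limit measures. Then there are signs $s_j$ such that:

- some transversal satisfies $\sum_jt_js_ju'_{i_j}=0$ with $t\ge0$ and $t\ne0$;
- no $\psi$ satisfies $s_jx_j^\top\psi>0$ for all $j$.

To see this, restrict the sets to small disjoint caps around the $x_j$. Take the caps so small that each strict sign pattern realized at $(x_1,\dots,x_k)$ is realized throughout them by a whole cap of vectors $\psi$. The pigeonhole principle and [18] give signs $s_j$ and subsets of size $\Omega(D)$ on which *every* transversal has the first property. If the second failed, (H) would give a datum showing the pattern $s$ on one of these transversals. The fit $U'$ could not reproduce that datum.

*Step 3: halfspaces correspond to halfspaces.* For every sequence of nonzero vectors $q$, there is a $\pi(q)\in\mathbb S$ such that
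$$\operatorname{sign}(u_i'^\top q)=\operatorname{sign}(u_i^\top\pi(q))\quad\text{for all but }o(D)\text{ rows}.\tag{16}$$

First, only $o(D)$ rows have $u_i'^\top q=0$. Otherwise Step 2 would apply to this set with $k=d$ and linearly independent $x_j$, although independent vectors realize every pattern.

Let $X_\pm$ be the supports of the limit measures of the rows with $\pm u_i'^\top q>0$. Suppose $X_+\cup(-X_-)$ lies in no closed hemisphere. Then the origin is interior to the convex hull of finitely many of its points. The limit measures are absolutely continuous, so these points may be chosen in general position.

By Carathéodory's theorem, $d+1$ of them, say $\epsilon_jx_j$ with $x_j\in X_{\epsilon_j}$, satisfy a strictly positive linear relation. The only patterns not realized at these $x_j$ are $\pm\epsilon$. Step 2 therefore gives a nonnegative relation among vectors $\epsilon_ju'_{i_j}$. This is impossible, since all of them have positive inner product with $q$. So $X_+\cup(-X_-)$ lies in a closed hemisphere, and its pole satisfies (16).

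*Step 4: choice of basis.* Given $\psi\in\mathbb S$, take $d-1$ small caps around an orthonormal basis of $\psi^\perp$. By the ham-sandwich theorem, some hyperplane $q^\perp$ through the origin bisects the vectors $u_i'$ belonging to each cap. By (16), $\pi(q)^\perp$ meets every cap, so $\pi(q)$ is close to $\pm\psi$.

In this way choose $q_0,\dots,q_d$ so that any $d$ of the $\pi(q_j)$ are independent. By (16), every nontrivial relation among the $q_j$ eventually has full support. Up to an overall sign, it also has the same signs as the relation among the $\pi(q_j)$. Hence an invertible matrix $B$ maps each $\pi(q_j)$ to a positive multiple of $q_j$. Replace $u_i'$ by $B^\top u_i'$.

Call a constant vector $q$ *fixed* if now $\pi(q)=[q]$. By construction, there is a basis $b_1,\dots,b_d$ such that the $b_k$ and their sum are fixed. A diagonal argument defines $\pi$ on all nonzero rational combinations of this basis.

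*Step 5: every rational vector is fixed.* Suppose $q=\sum_jt_jv_j$ with independent fixed $v_j$ and $t_j\ne0$. By (16) and Farkas' lemma, $\pi(q)$ lies in the cone generated by the $t_jv_j$. Therefore $q$ is fixed whenever its line is an intersection of spans of fixed vectors.

The classical Möbius net construction now applies. The vector $b_k+b_l$ spans the intersection of $\operatorname{span}(b_k,b_l)$ with the span of $\sum_mb_m$ and the other basis vectors, so it is fixed. In the affine plane $b_m+\operatorname{span}(b_k,b_l)$, horizontal, vertical and diagonal lines through fixed points generate all integer points. Projecting these from $b_m$ shows that all rational combinations of $b_k$ and $b_l$ are fixed. Finally, a rational $q=\sum_lt_lb_l$ with $t_k\ne0$ spans
$$\bigcap_{l\ne k}\operatorname{span}\big(t_kb_k+t_lb_l,\ \{b_m\}_{m\ne k,l}\big),$$
and is thus fixed.

Choose finitely many fixed vectors whose directions form an $r_0/3$-net of $\mathbb S$. By (16), for all but $o(D)$ rows, $u_i'$ and $u_i$ have the same signs on all of them. This forces $\|[u_i']-u_i\|\le r_0$, since otherwise a net point near $[u_i-[u_i']]$ would separate the two. Hence $\Phi(r_0)=o(1)$, a contradiction. ∎
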